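# One convex quadratic program per augmented Lagrangian iteration suffices near a noncritical multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract** Fernández and Solodov proved that, under second-order sufficiency, two possibly nonconvex quadratic programs solve an augmented Lagrangian subproblem accurately enough for local superlinear convergence. We show that one strongly convex quadratic program with sign constraints is enough, if the penalty parameter is the cube root of the optimality residual. If it is the residual itself, as in their work, one positive definite linear system is added. The only regularity assumption is noncriticality of the Lagrange multiplier. Inequality constraints are allowed, without strict complementarity or constraint qualifications, although exact iterations may then be locally undefined. At an isolated stationary point, noncriticality is necessary for any inner method to meet the same accuracy requirements with a vanishing penalty parameter. If second derivatives are Lipschitz continuous, a warm-started variant converges R-quadratically with one quadratic program per iteration, for a fixed or geometrically decreasing penalty parameter. We also prove the conjecture of Fernández and Solodov that, for equality constraints, their own scheme needs only noncriticality.

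**Keywords** Augmented Lagrangian · Noncritical multiplier · Error bound · Levenberg–Marquardt method · Superlinear convergence

**Mathematics Subject Classification** 90C30 · 90C33 · 90C55 · 65K05

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, and let $0\le l\le m$. We study the problem

$$
\min f(x)\quad\text{s.t.}\quad g_i(x)=0,\ i=1,\dots,l,\qquad g_i(x)\le 0,\ i=l+1,\dots,m. \tag{1}
$$

With $L(x,\mu)=f(x)+\langle\mu,g(x)\rangle$ and $Q=\mathbb R^l\times\mathbb R_+^{m-l}$, its Karush–Kuhn–Tucker (KKT) system is

$$
\frac{\partial L}{\partial x}(x,\mu)=0,\qquad \mu=\Pi_Q(\mu+g(x)), \tag{2}
$$

where $\Pi_Q$ is the projection onto $Q$. Let $\mathcal S$ be the solution set of (2). It consists of the zeros of the natural residual

$$
r(z)=\left\|\left(\frac{\partial L}{\partial x}(x,\mu),\ \mu-\Pi_Q(\mu+g(x))\right)\right\|,\qquad z=(x,\mu), \tag{3}
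$$

which is a locally Lipschitz function. We fix $\bar z=(\bar x,\bar\mu)\in\mathcal S$ and set

$$
\mathcal M=\{\mu\mid(\bar x,\mu)\in\mathcal S\},\qquad \mathcal I=\{i\mid g_i(\bar x)=0\},\qquad \mathcal I_0=\{i\in\mathcal I\mid i>l,\ \bar\mu_i=0\}.
$$

Strict complementarity means that $\mathcal I_0=\emptyset$.

The multiplier $\bar\mu$ is *noncritical* if every solution $(\xi,\eta)$ of

$$
\begin{aligned}
&\frac{\partial^2L}{\partial x^2}(\bar x,\bar\mu)\xi+g'_{\mathcal I}(\bar x)^\top\eta=0,\qquad \langle g_i'(\bar x),\xi\rangle=0,\quad i\in\mathcal I\setminus\mathcal I_0,\\
&\eta_i\ge0,\quad \langle g_i'(\bar x),\xi\rangle\le0,\quad \eta_i\langle g_i'(\bar x),\xi\rangle=0,\quad i\in\mathcal I_0,
\end{aligned} \tag{4}
$$

has $\xi=0$. This is strictly weaker than the second-order sufficient condition (SOSC), which requires the Hessian in (4) to be positive definite on the critical cone. By [15] and [18, Proposition 1.43], $\bar\mu$ is noncritical if and only if there is $\beta>0$ such that

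$$
\|x-\bar x\|+\operatorname{dist}(\mu,\mathcal M)\le\beta r(z)\quad\text{for all } z\text{ near }\bar z. \tag{5}
$$

We also use the weaker error bound

$$
\operatorname{dist}(z,\mathcal S)\le\beta r(z)\quad\text{for all } z\text{ near }\bar z. \tag{6}
$$

The two are equivalent, up to the value of $\beta$, when all points of $\mathcal S$ near $\bar z$ have primal part $\bar x$.

The method of multipliers [13, 22] is based on the augmented Lagrangian

$$
\bar L(x,\mu;\sigma)=f(x)+\frac\sigma2\left(\|\Pi_Q(\mu+g(x)/\sigma)\|^2-\|\mu\|^2\right),
$$

with penalty parameter $\sigma>0$. From $z=(x,\mu)\in\mathbb R^n\times Q$, an inner method computes an approximate stationary point $x^+$ of $\bar L(\cdot,\mu;\sigma)$. The next iterate is $z^+=(x^+,\mu^+)$, where

$$
\mu^+=\Pi_Q(\mu+g(x^+)/\sigma). \tag{7}
$$

For any $x^+$, this update gives

$$
\left\|\frac{\partial\bar L}{\partial x}(x^+,\mu;\sigma)\right\|=\left\|\frac{\partial L}{\partial x}(x^+,\mu^+)\right\|\le r(z^+). \tag{8}
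$$

The superlinear convergence theory of [6] requires that $\sigma\to0$ and that

$$
\frac{\partial\bar L}{\partial x}(x^+,\mu;\sigma)=o(r(z)),\qquad \|z^+-z\|=O(r(z)). \tag{9}
$$

Our subject is the work needed to achieve (9). Fernández and Solodov [7, Theorem 4] showed that, under SOSC and with $\sigma=r(z)$, it suffices to find stationary points of two quadratic programs (QPs), which need not be convex. They doubted that one Newton step could suffice. They also conjectured that, for equality constraints, SOSC can be relaxed to noncriticality.

For inequality constraints, such a relaxation faces a known obstacle. Izmailov, Kurennoy and Solodov [16] proved convergence of the outer iterations under noncriticality for equality constraints, and showed that their analysis does not extend to inequalities without strict complementarity. The same restriction applies to stabilized sequential quadratic programming (sSQP), on which [7] is built; see [17] and the recent work of Hang and Sarabi [12].

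Other bounds on the inner work concern different settings. Two-step superlinear convergence of penalty and augmented penalty methods at regular solutions was studied in [11, 4]. Newton steps are used as an acceleration device in [2]. The method of [10] solves convex QPs, but it uses a primal–dual augmented Lagrangian and assumes second-order sufficiency. Laude [20] bounds the number of Newton steps in Bregman proximal methods for convex problems under self-concordance assumptions. Liu, Deng, Wang and Wen [21] combine one linear system per iteration with the update (7), and obtain first-order complexity bounds for equality constraints under linear independence.

We improve the theorem of [7] in its assumption, its cost and its rate.

- If $\bar\mu$ is noncritical, one strongly convex QP achieves (9) for $\sigma=r(z)^{1/3}$. For $\sigma=r(z)$, that QP and one positive definite linear system achieve it (Theorem 2). Strict complementarity is not needed.
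- If, in addition, second derivatives are Lipschitz continuous, a warm start gives R-quadratic convergence with one QP per iteration (Theorem 3).
- If (9) can be achieved at all with $\sigma\to0$, then (6) holds (Theorem 4). At an isolated stationary point, noncriticality therefore cannot be weakened.

With Lipschitz second derivatives, the convergence results also cover nonisolated stationary points, provided (6) holds and the active set is locally constant on $\mathcal S$. Finally, Theorem 5 proves the conjecture of [7] for the algorithm proposed there.

As for notation, norms are Euclidean, $B$ is the closed unit ball, and $I$ is the identity matrix. An index set used as a subscript selects components or rows. For $\mathcal A\subset\{1,\dots,m\}$, let $Q_{\mathcal A}=\{\nu\in Q\mid \nu_i=0,\ i\notin\mathcal A\}$. For a small closed ball $U$ centered at $\bar x$, define

$$
\omega(t)=t+\sup\Big\{\|f''(x)-f''(y)\|+\sum_{i=1}^m\|g_i''(x)-g_i''(y)\|\ \Big|\ x,y\in U,\ \|x-y\|\le t\Big\}.
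$$

This function is nondecreasing, tends to zero as $t\to0$, and satisfies $\omega(ct)\le(c+1)\omega(t)$ for $c>0$. If the second derivatives are Lipschitz near $\bar x$, we choose $U$ so that $\omega(t)=O(t)$.

We close this section with the standard argument that turns one-step estimates into convergence; compare [8].

**Theorem 1** *Let $c,\varepsilon>0$, and let $\ell>0$ be a Lipschitz constant of $r$ on $\bar z+\varepsilon B$. Suppose that $\|z^0-\bar z\|\le\varepsilon/(1+2c\ell)$ and that*

$$
\|z^{k+1}-z^k\|\le c\,r(z^k),\qquad r(z^{k+1})\le\tfrac12r(z^k) \tag{10}
$$

*whenever $z^0,\dots,z^k\in\bar z+\varepsilon B$. Then $\{z^k\}$ stays in this ball and converges to some $z^*\in\mathcal S$, with*

$$
r(z^k)/\ell\le\|z^k-z^*\|\le2c\,r(z^k). \tag{11}
$$

**Proof** By induction, $\|z^k-z^0\|\le2c\,r(z^0)\le2c\ell\|z^0-\bar z\|$, so the iterates stay in the ball. Summing the steps from index $k$ onward gives convergence and the upper bound in (11). Since $r(z^*)=0$, the lower bound follows from Lipschitz continuity. □

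A sequence that reaches $\mathcal S$ is regarded as constant from then on.

## 2 One convex quadratic program for the augmented Lagrangian subproblem

Let $z=(x,\mu)\in\mathbb R^n\times Q$ with $r=r(z)>0$. Following Facchinei, Fischer and Kanzow [5], we estimate the active set by

$$
\mathcal A=\{1,\dots,l\}\cup\{i>l\mid g_i(x)\ge-\sqrt r\}.
$$

Put $G=g'_{\mathcal A}(x)$ and define the affine maps

$$
p(y,\nu)=\frac{\partial L}{\partial x}(x,\nu)+\frac{\partial^2L}{\partial x^2}(x,\mu)(y-x),\qquad q(y)=g_{\mathcal A}(x)+G(y-x).
$$

For a weight $\rho>0$, our QP is

$$
\min_{(y,\nu)\in\mathbb R^n\times Q_{\mathcal A}}\ \phi(y,\nu)=\frac1\rho\|p(y,\nu)\|^2+\frac1r\|q(y)\|^2+\|y-x\|^2+\|\nu-\mu\|^2. \tag{12}
$$

It is feasible and strongly convex for any problem data, so it has a unique solution $\tilde z=(\tilde x,\tilde\mu)$. Once the zero components of $\nu$ are removed, it has only sign constraints. For $l=m$ it is one positive definite linear system. We write $\tilde p=p(\tilde z)$ and $\tilde q=q(\tilde x)$.

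Problem (12) is a weighted constrained Levenberg–Marquardt subproblem. Fast convergence of such iterations under error bounds is known [19, 1, 9]. However, $\tilde x$ need not be an acceptable solution of the augmented Lagrangian subproblem, because (7) applied at $\tilde x$ need not return a multiplier close to $\tilde\mu$.

The new ingredient is a shift of $\tilde x$ that repairs this. The optimality condition of (12) with respect to $\nu$ reads

$$
\tilde\mu=\Pi_{Q_{\mathcal A}}\big(\mu-g'(x)\tilde p/\rho\big). \tag{13}
$$

Comparing (13) with (7), we want $g_{\mathcal A}(x^+)\approx-(\sigma/\rho)G\tilde p$. Since $g_{\mathcal A}(\tilde x)$ is small, we take

$$
x^+=\tilde x+d-\frac\sigma\rho\,\tilde p. \tag{14}
$$

Here either $d=0$, or $d$ is the regularized second-order correction defined by

$$
(G^\top G+r^2I)d=-G^\top g_{\mathcal A}(\tilde x). \tag{15}
$$

The idea of using a second-order correction for this purpose is taken from [7].

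**Algorithm 1** Choose $z^0\in\mathbb R^n\times Q$ and set $k=0$.

1. If $r_k=r(z^k)=0$, stop. Otherwise choose $\sigma_k\in[r_k,1]$.
2. Solve (12) at $z=z^k$ with $\rho=\sigma_k$.
3. If $\sigma_k\ge r_k^{1/3}$, set $d=0$. Otherwise solve (15).
4. Set $x^{k+1}=\tilde x+d-\tilde p$ and $\mu^{k+1}=\Pi_Q(\mu^k+g(x^{k+1})/\sigma_k)$. Increase $k$ by one and return to step 1.

The unshifted point $\tilde x$ can be a better primal estimate than $x^+$. The second algorithm keeps it as a candidate starting point for the next subproblem. Special starting points for inner iterations are a classical device in penalty methods [3].

**Algorithm 2** Choose $z^0\in\mathbb R^n\times Q$ and $\sigma_0,\theta\in(0,1]$. Set $u^0=x^0$ and $k=0$.

1. If $\rho_k=r(u^k,\mu^k)=0$, stop and return $(u^k,\mu^k)$.
2. Solve (12) at $z=(u^k,\mu^k)$ with $\rho=r=\rho_k$.
3. Set $x^{k+1}=\tilde x-(\sigma_k/\rho_k)\tilde p$ and $\mu^{k+1}=\Pi_Q(\mu^k+g(x^{k+1})/\sigma_k)$.
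4. Let $u^{k+1}$ minimize $r(\cdot,\mu^{k+1})$ over the two points $\tilde x$ and $x^{k+1}$. Choose $\sigma_{k+1}\in[\theta\sigma_k,\sigma_k]$, increase $k$ by one and return to step 1.

Two examples explain the design. The first, in the spirit of the counterexamples in [16, 17], shows why sSQP steps cannot be used under our assumption.

**Example 1** Minimize $-x^2/2$ subject to $x^2=0$ and $x\le0$. The solution is $\bar x=0$, and SOSC fails for $\bar\mu=0$. This multiplier is noncritical, since (4) gives $0\le\eta_2=\xi\le0$.

Take $x=0$ and $\mu=(0,t)$ with $0<t<1$, so that $r=t$. A stationary point of the sSQP subproblem, which here is also the first QP of [7], would satisfy $y=\max\{0,t+y/t\}$. This equation has no solution.

Moreover,

$$
\frac{\partial\bar L}{\partial x}(y,\mu;\sigma)=-y+2y^3/\sigma+\max\{0,t+y/\sigma\}.
$$

Let $\sigma\le1$, and suppose that (7) with $x^+=y$ changes the multiplier by at most $1/4$. Then $y^2/\sigma\le1/4$. The derivative is at least $t$ if $y\ge0$, and at least $|y|/2+\max\{0,\sigma t-|y|\}$ if $y<0$. In both cases it is at least $\sigma r/2$. Hence there is no local exact iteration, and the term $\sigma r$ in Theorem 2 below cannot be improved by any inner method.

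The second example shows why an extra evaluation of $g$ is used when $\sigma=r$.

**Example 2** Let $n=m=l=1$, $f=0$ and $g(x)=x-t+bx^2$, where $b\in\{0,1\}$ and $0<t\le1$. At $z=(0,0)$ we have $r=t$, and the values of $f'$, $g$, $g'$ and $\partial^2L/\partial x^2$ do not depend on $b$. A rule that uses only these data returns the same $x^+$ for both problems.

If $|x^+-t|\ge t^2/4$, then $|g'(x^+)g(x^+)|\ge t^2/4$ for $b=0$. Otherwise $x^+>3t/4$, and the same inequality holds for $b=1$. Thus $|\partial\bar L/\partial x(x^+,0;\sigma)|\ge r^2/(4\sigma)$ for one of the two problems. For $\sigma=r$, no such rule achieves (9) uniformly over this family. In this sense, the doubt expressed in [7] is justified for the penalty parameter used there.

## 3 Convergence analysis

We work under either of the following assumptions.

**(A1)** The multiplier $\bar\mu$ is noncritical.

**(A2)** The error bound (6) holds, $g_{\mathcal I}(x)=0$ for all $(x,\mu)\in\mathcal S$ near $\bar z$, and the second derivatives of $f$ and $g$ are Lipschitz near $\bar x$.

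The middle condition in (A2) is automatic for equality constraints, and under strict complementarity. If the second derivatives are Lipschitz, (A1) implies (A2).

In Propositions 2–4 and the estimates preceding them, $z\in\mathbb R^n\times Q$ is close to $\bar z$ and

$$
0<r=r(z)\le\rho\le\sigma\le1.
$$

The neighborhood of $\bar z$ and the constants in $O(\cdot)$ do not depend on $z$, $\rho$ or $\sigma$.

Under either assumption, (6) holds, and every $(\hat x,\hat\mu)\in\mathcal S$ near $\bar z$ satisfies $g_{\mathcal I}(\hat x)=0$ and $\hat\mu\in Q_{\mathcal I}$. Hence $g_{\mathcal I}(x)=O(r)$, while the other components of $g(x)$ are negative and bounded away from zero. It follows that $\mathcal A=\mathcal I$.

For $(y,\nu)$ near $\bar z$, Taylor's formula gives

$$
\begin{aligned}
\frac{\partial L}{\partial x}(y,\nu)-p(y,\nu)&=O\big((\omega(\|y-x\|)+\|\nu-\mu\|)\|y-x\|\big),\\
g_{\mathcal I}(y)-q(y)&=O(\|y-x\|^2).
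\end{aligned} \tag{16}
$$

In particular, any $\hat z=(\hat x,\hat\mu)\in\mathcal S$ with $\|\hat z-z\|=O(r)$ is feasible in (12) and satisfies

$$
p(\hat z)=O(r\omega(r)),\qquad q(\hat x)=O(r^2). \tag{17}
$$

Next, let $\nu\in Q_{\mathcal I}$. For $i>l$, the $i$th component of $\nu-\Pi_Q(\nu+g(y))$ is $\min\{\nu_i,-g_i(y)\}$. It vanishes if $i\notin\mathcal I$, and its absolute value is at most $|g_i(y)|$ otherwise. By (16), for $(y,\nu)\in\mathbb R^n\times Q_{\mathcal I}$ near $\bar z$,

$$
r(y,\nu)\le\|p(y,\nu)\|+\|q(y)\|+O\big((\omega(\|y-x\|)+\|\nu-\mu\|)\|y-x\|\big). \tag{18}
$$

We start with a fact about polyhedra. It controls the multiplier step in the absence of constraint qualifications.

**Proposition 1** *There is $\kappa>0$ with the following property. If $\nu=\Pi_{Q_{\mathcal I}}(a+g'(\bar x)v)$ for some $a\in\mathbb R^m$ and $v\in\mathbb R^n$, and if $D=\operatorname{dist}(\nu,\mathcal M)$, then*

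$$
\|\nu-\Pi_{\mathcal M}(a)\|^2\le\kappa D\big(D+\operatorname{dist}(a,\mathcal M)\big).
$$

**Proof** Let $P(b)=\{\lambda\in Q_{\mathcal I}\mid g'(\bar x)^\top\lambda=b\}$, so that $\mathcal M=P(-f'(\bar x))$. By Hoffman's lemma [14], there is $\kappa_0$ such that

$$
\operatorname{dist}(\lambda,P(b))\le\kappa_0\|g'(\bar x)^\top\lambda-b\|
$$

whenever $\lambda\in Q_{\mathcal I}$ and $P(b)\ne\emptyset$.

Put $a^*=\Pi_{\mathcal M}(a)$, $\nu^*=\Pi_{\mathcal M}(\nu)$ and $\kappa_1=\kappa_0\|g'(\bar x)\|$. Since $g'(\bar x)^\top a^*=g'(\bar x)^\top\nu^*$, there is $\lambda\in P(g'(\bar x)^\top\nu)$ with $\|\lambda-a^*\|\le\kappa_1D$. The two projections satisfy

$$
\langle a-\nu,\lambda-\nu\rangle=\langle a+g'(\bar x)v-\nu,\lambda-\nu\rangle\le0,\qquad \langle a-a^*,\nu^*-a^*\rangle\le0.
$$

The first inequality implies $\|a-\nu\|\le\|a-\lambda\|\le\|a-a^*\|+\kappa_1D$. Using both inequalities,

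$$
\begin{aligned}
\|\nu-a^*\|^2&=\langle a-\nu,a^*-\nu\rangle+\langle a-a^*,\nu-a^*\rangle\\
&\le\langle a-\nu,a^*-\lambda\rangle+\langle a-a^*,\nu-\nu^*\rangle\\
&\le\kappa_1D(\|a-a^*\|+\kappa_1D)+D\|a-a^*\|.
\end{aligned}
$$

This proves the claim. □

We now bound the step of the QP.

**Proposition 2** *Under (A1) or (A2), $\|\tilde z-z\|=O(r)$.*

**Proof** Let $\hat z$ be a point of $\mathcal S$ nearest to $z$. By (6) and (17),

$$
\phi(\tilde z)\le\phi(\hat z)=O\big(r^2+r^2\omega(r)^2/\rho\big). \tag{19}
$$

Under (A2), $\omega(r)^2/\rho=O(r)$, and the claim follows.

Assume (A1). Since $r\le\rho\le1$, (19) gives

$$
\|\tilde p\|=O(r),\qquad \|\tilde q\|=O(r),\qquad \|\tilde z-z\|^2=O(r).
$$

Thus $\tilde z\to\bar z$ as $z\to\bar z$, uniformly in $\rho$, and $\|\tilde\mu-\mu\|\,\|\tilde x-x\|=O(r)$. From (5) and (18),

$$
\|\tilde x-\bar x\|+\operatorname{dist}(\tilde\mu,\mathcal M)=O\big(r+\omega(\|\tilde x-x\|)\|\tilde x-x\|\big).
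$$

Since $\|x-\bar x\|\le\beta r$ and $\omega(\|\tilde x-x\|)\to0$, we obtain first $\|\tilde x-x\|=O(r)$, and then $\operatorname{dist}(\tilde\mu,\mathcal M)=O(r)$.

By (13), $\tilde\mu=\Pi_{Q_{\mathcal I}}(a+g'(\bar x)v)$ with

$$
v=-\tilde p/\rho,\qquad a=\mu+(g'(x)-g'(\bar x))v.
$$

Here $v=O(1)$, so $\|a-\mu\|=O(r)$ and $\operatorname{dist}(a,\mathcal M)=O(r)$. Proposition 1 gives $\|\tilde\mu-\Pi_{\mathcal M}(a)\|=O(r)$, and hence $\|\tilde\mu-\mu\|=O(r)$. □

Comparing $\tilde z$ with its own nearest solution gives sharper residual estimates.

**Proposition 3** *Assume (A1) or (A2). With $\gamma=\rho+\omega(r)$ and $\delta=\operatorname{dist}(\tilde z,\mathcal S)$,*

$$
\|\tilde p\|+\delta=O(\gamma r),\qquad \|g_{\mathcal I}(\tilde x)\|=O\big(\gamma r\sqrt{r/\rho}\big).
$$

**Proof** Let $\check z=(\check x,\check\mu)$ be a point of $\mathcal S$ nearest to $\tilde z$. By (6) and Proposition 2, $\delta=O(r)$ and $\|\check z-z\|=O(r)$. Also,

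$$
\|\check z-z\|^2-\|\tilde z-z\|^2\le2\|\tilde z-z\|\delta+\delta^2=O(r\delta).
$$

Set $E=(\|\tilde p\|^2+(\rho/r)\|\tilde q\|^2)^{1/2}$. Multiplying $\phi(\tilde z)\le\phi(\check z)$ by $\rho$ and using (17), we find

$$
E^2=O\big(r^2\omega(r)^2+\rho r^3+\rho r\delta\big).
$$

On the other hand, (6), (18), Proposition 2 and $\rho\ge r$ give $\delta=O(E+r\omega(r))$. Therefore $E^2=O(\gamma^2r^2+\gamma rE)$, which implies $E=O(\gamma r)$.

This proves the first estimate, and shows that $\|\tilde q\|=O(\gamma r\sqrt{r/\rho})$. The second estimate follows because $g_{\mathcal I}(\tilde x)=\tilde q+O(r^2)$ and $\gamma\sqrt{r/\rho}\ge\sqrt{\rho r}\ge r$. □

The next result is the central one. It measures how well the classical update at the shifted point reproduces $\tilde\mu$.

**Proposition 4** *Assume either (A1) and $\rho=\sigma$, or (A2). Let $z^+$ be given by (14) and (7), and set*

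$$
\tau=\begin{cases}\gamma,&\text{if (15) is used},\\[2pt] \gamma\big(1+\sigma^{-1}\sqrt{r/\rho}\big),&\text{if the correction is omitted}.\end{cases}
$$

*Then*

$$
\|x^+-\tilde x\|=O\big((\sigma+\omega(r))r\big),\qquad \|\mu^+-\tilde\mu\|=O(\tau r).
$$

**Proof** Put $s=(\sigma/\rho)\tilde p$. The quantity $(\sigma/\rho)\omega(r)$ equals $\omega(r)$ if $\rho=\sigma$, and is $O(\sigma)$ under (A2). Proposition 3 therefore gives

$$
\|s\|=O\big((\sigma+\omega(r))r\big),\qquad r\|s\|/\sigma\le\|\tilde p\|=O(\gamma r). \tag{20}
$$

For points $y,y'$ within $O(r)$ of $x$, the mean value theorem gives

$$
g_{\mathcal I}(y')=g_{\mathcal I}(y)+G(y'-y)+O(r\|y'-y\|). \tag{21}
$$

Suppose that $d$ solves (15). Then it minimizes $\|g_{\mathcal I}(\tilde x)+Gd\|^2+r^2\|d\|^2$. Compare it with $\check x-\tilde x$, where $\check z$ is as in the preceding proof. Since $g_{\mathcal I}(\check x)=0$ and $\|\check x-\tilde x\|\le\delta$, (21) yields

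$$
\|g_{\mathcal I}(\tilde x)+Gd\|+r\|d\|=O(r\delta)=O(\gamma r^2). \tag{22}
$$

Thus $\|d\|=O(\gamma r)$, whether or not the correction is used. As $\gamma\le\sigma+\omega(r)$, the first assertion follows from (20). In particular, $\|x^+-x\|=O(r)$.

For $i\notin\mathcal I$, $\mu_i$ is near zero and $g_i(x^+)$ is near $g_i(\bar x)<0$. Since $\sigma\le1$, we have $\sigma\mu_i+g_i(x^+)<0$. Together with (13), this gives

$$
\mu^+=\Pi_{Q_{\mathcal I}}(\mu+g(x^+)/\sigma),\qquad \tilde\mu=\Pi_{Q_{\mathcal I}}(\mu-g'(x)s/\sigma).
$$

The projection is nonexpansive and depends only on the components in $\mathcal I$. Using (21) with $x^+-\tilde x=d-s$, we get

$$
\|\mu^+-\tilde\mu\|\le\frac{\|g_{\mathcal I}(x^+)+Gs\|}{\sigma}\le\frac{\|g_{\mathcal I}(\tilde x)+Gd\|+O(r\|d\|+r\|s\|)}{\sigma}.
$$

If (15) is used, the right-hand side is $O(\gamma r)$ by (20), (22) and $\sigma\ge r$. If $d=0$, it is $O(\tau r)$ by (20) and Proposition 3. □

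We can now prove the main result.

**Theorem 2** *Assume (A1) or (A2). There are $C>0$ and a neighborhood of $\bar z$ such that, for every $z\in\mathbb R^n\times Q$ in it with $r=r(z)>0$, and every $\sigma\in[r,1]$, an iteration of Algorithm 1 satisfies*

$$
\left\|\frac{\partial\bar L}{\partial x}(x^+,\mu;\sigma)\right\|\le r(z^+)\le C(\sigma+\omega(r))r,\qquad \|z^+-z\|\le Cr. \tag{23}
$$

*Moreover, there are $\bar\sigma\in(0,1]$ and $C'>0$ such that, if $z^0$ is close enough to $\bar z$ and $\sigma_k\in[r_k,\bar\sigma]$, then $\{z^k\}$ converges to some $z^*\in\mathcal S$, and*

$$
\|z^{k+1}-z^*\|\le C'(\sigma_k+\omega(r_k))\|z^k-z^*\|. \tag{24}
$$

*Under (A1), $z^*\in\{\bar x\}\times\mathcal M$. In particular:*

*(a) With $\sigma_k=r_k^{1/3}$, one strongly convex QP per iteration gives (9) and Q-superlinear convergence.*

*(b) With $\sigma_k=r_k$, one strongly convex QP and one positive definite linear system per iteration give (9) and Q-superlinear convergence. The rate is Q-quadratic if the second derivatives are Lipschitz near $\bar x$.*

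**Proof** Algorithm 1 uses $\rho=\sigma$, so $\gamma=\sigma+\omega(r)$. It omits the correction only when $\sigma^{-1}\sqrt{r/\rho}=\sqrt{r/\sigma^3}\le1$. Hence $\tau\le2\gamma$ in all cases, and Proposition 4 gives $\|z^+-\tilde z\|=O(\gamma r)$.

By Proposition 2, $\|z^+-z\|=O(r)$. By Proposition 3, $\operatorname{dist}(z^+,\mathcal S)=O(\gamma r)$. Lipschitz continuity of the residual and (8) now prove (23).

Choose $\bar\sigma\le\min\{1,1/(4C)\}$. Shrink the neighborhood to a ball on which $C\omega(r)\le1/4$ and $r^{1/3}\le\bar\sigma$. Then (23) implies (10) with $c=C$, so Theorem 1 gives convergence. From (11) and (23),

$$
\|z^{k+1}-z^*\|\le2Cr_{k+1}\le2C^2\ell(\sigma_k+\omega(r_k))\|z^k-z^*\|.
$$

Under (A1), the bound (5) at $z^*$ shows that its primal part is $\bar x$. Assertions (a) and (b) follow from (23), (24) and $r_k\le\ell\|z^k-z^*\|$. □

With the warm start, order two is reached without the correction. Any initial penalty parameter in $(0,1]$ is allowed, and it need not be decreased.

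**Theorem 3** *Assume (A2), and fix $\sigma_0,\theta\in(0,1]$. If $z^0$ is close enough to $\bar z$, then Algorithm 2 either stops at a point of $\mathcal S$, or generates a sequence $z^k=(x^k,\mu^k)$ that converges R-quadratically to some $z^*\in\mathcal S$:*

$$
\|z^{k+1}-z^*\|\le2\cdot2^{-2^k}.
$$

*In the latter case,*

$$
\frac{\partial\bar L}{\partial x}(x^{k+1},\mu^k;\sigma_k)=O(\sigma_kr(z^k)),\qquad \|z^{k+1}-z^*\|=O(\sigma_k\|z^k-z^*\|). \tag{25}
$$

*If $\sigma_k\to0$, convergence is thus also Q-superlinear. If, in addition, $\bar\mu$ is noncritical, both conditions in (9) hold along the sequence.*

**Proof** Write $w^k=(u^k,\mu^k)$. Suppose that $w^k$ is near $\bar z$ and $0<\rho_k\le\sigma_k$. Apply Propositions 2–4 at $w^k$, with $r=\rho=\rho_k$ and $d=0$. Here $\gamma=O(\rho_k)$ and $\tau=O(\rho_k/\sigma_k)$, so

$$
r(\tilde x,\mu^{k+1})=O(\delta+\|\mu^{k+1}-\tilde\mu\|)=O(\rho_k^2/\sigma_k).
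$$

By the choice of $u^{k+1}$, there is $C\ge1$ such that

$$
\rho_{k+1}\le C\rho_k^2/\sigma_k,\qquad \|w^{k+1}-w^k\|\le C\rho_k,\qquad \|z^{k+1}-w^{k+1}\|\le C\sigma_k\rho_k. \tag{26}
$$

Set $\alpha_k=C\rho_k/(\theta\sigma_k)$, and take $z^0$ so close to $\bar z$ that $\alpha_0\le1/2$. If $\alpha_k\le1/2$ and $w^k$ is in the neighborhood above, then $\rho_k\le\sigma_k$. Hence (26) applies and gives

$$
\rho_{k+1}\le\alpha_k\rho_k\le\rho_k/2,\qquad \alpha_{k+1}\le\alpha_k^2.
$$

By induction, Theorem 1 applies to $\{w^k\}$ when $z^0$ is close enough to $\bar z$. Thus $w^k\to z^*\in\mathcal S$, with $\|w^k-z^*\|\le2C\rho_k$ and $\alpha_k\le2^{-2^k}$. By (26),

$$
\|z^{k+1}-z^*\|\le C(\sigma_k+2\alpha_k)\rho_k\le2\alpha_k,
$$

which is the R-quadratic estimate.

Since $\sigma_k\ge\theta^k\sigma_0$, we have $\alpha_k=O(\sigma_k)$. Therefore $\|z^{k+1}-z^*\|$ and $r(z^{k+1})$ are $O(\sigma_k\rho_k)$. Step 4 ensures that $\rho_k\le r(z^k)=O(\|z^k-z^*\|)$, and (25) follows with the help of (8).

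Finally, if $\bar\mu$ is noncritical, (5) gives $\|x^k-u^k\|\le\beta(r(z^k)+\rho_k)\le2\beta r(z^k)$. With (26), this yields $\|z^{k+1}-z^k\|=O(r(z^k))$. □

We turn to the converse, which applies to every inner method, whatever its cost.

**Theorem 4** *Suppose that to each $z\in\mathbb R^n\times Q$ near $\bar z$ with $r(z)>0$ there are assigned $\sigma>0$ and $x^+$, with $\mu^+$ given by (7). Suppose that $\sigma\to0$ and (9) holds as $z\to\bar z$. Then (6) holds.*

*If, in addition, all points of $\mathcal S$ near $\bar z$ have primal part $\bar x$, then $\bar\mu$ is noncritical. If also $\sigma\ge r(z)$, then*

$$
\mu^+=\Pi_{\mathcal M}(\mu)+o(r(z)). \tag{27}
$$

**Proof** By (7), the vector $g(x^+)-\sigma(\mu^+-\mu)$ is normal to $Q$ at $\mu^+$. Equivalently,

$$
\mu^+=\Pi_Q\big(\mu^++g(x^+)-\sigma(\mu^+-\mu)\big).
$$

Since the projection is nonexpansive,

$$
r(z^+)\le\left\|\frac{\partial\bar L}{\partial x}(x^+,\mu;\sigma)\right\|+\sigma\|\mu^+-\mu\|=o(r(z)).
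$$

Iterating the map $z\mapsto z^+$ and applying Theorem 1, we obtain $\operatorname{dist}(z,\mathcal S)=O(r(z))$ for $z\in\mathbb R^n\times Q$ near $\bar z$. This extends to all $z$ near $\bar z$, because $\operatorname{dist}(\mu,Q)\le r(z)$ and $r$ is locally Lipschitz. So (6) holds.

Under the additional hypothesis, (6) gives (5), which is equivalent to noncriticality. It follows that $\|x^+-\bar x\|+\operatorname{dist}(\mu^+,\mathcal M)=o(r(z))$. The components of $\mu^+$ outside $\mathcal I$ vanish, so

$$
\mu^+=\Pi_{Q_{\mathcal I}}\big(\mu+(g(x^+)-g(\bar x))/\sigma\big)=\Pi_{Q_{\mathcal I}}(a+g'(\bar x)v),
$$

where $v=(x^+-\bar x)/\sigma$ and $a=\mu+O(\|x^+-\bar x\|^2/\sigma)$. If $\sigma\ge r(z)$, then $a=\mu+o(r(z))$ and $\operatorname{dist}(a,\mathcal M)=O(r(z))$. Proposition 1 and nonexpansiveness of $\Pi_{\mathcal M}$ now give (27). □

Theorems 2 and 4 together characterize when (9) is attainable with $\sigma\to0$. If $\bar x$ is an isolated stationary point and any inner method attains it, then one convex QP attains it, with $\sigma=r^{1/3}$. The same is true at nonisolated stationary points if the second derivatives are Lipschitz and $\mathcal I_0=\emptyset$.

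Relation (27) also explains why a convex QP is a natural unit of cost. Take $f(x)=\|x\|^2/2$, $g(x)=Ax$ and $z=(0,ta)$, where $a\in Q$ and $A^\top a\ne0$. Then $\mu^+/t\to\Pi_{\mathcal M}(a)$ as $t\downarrow0$. In the limit, any inner method covered by (27) solves the QP of projecting $a$ onto the cone $\{\lambda\in Q\mid A^\top\lambda=0\}$.

It remains to treat the conjecture of [7]. For $l=m$, the scheme proposed there takes $\sigma=r=r(z)$ and solves two linear systems in $(y,\nu)$, of the form

$$
\frac{\partial L}{\partial x}(x,\nu)+\hat H(y-x)=0,\qquad g(\hat x)+G(y-\hat x)=r(\nu-\mu), \tag{28}
$$

where $\hat H=\frac{\partial^2L}{\partial x^2}(x,\hat\mu)$ and $G=g'(x)$. The first uses $(\hat x,\hat\mu)=(x,\mu)$ and gives $(y^1,\nu^1)$. The second uses $(\hat x,\hat\mu)=(y^1,\mu+g(y^1)/r)$ and gives $(y^2,\nu^2)$. Then $x^+=y^2$, and $\mu^+$ is given by (7).

**Theorem 5** *Let $l=m$ and let $\bar\mu$ be noncritical. For $z$ near $\bar z$ with $r>0$, both systems (28) are uniquely solvable, and*

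$$
r(z^+)=O(r\omega(r)),\qquad \|z^+-z\|=O(r).
$$

*Hence (9) holds, and the scheme converges locally and Q-superlinearly to a point of $\{\bar x\}\times\mathcal M$.*

**Proof** We first prove an estimate of the kind used for sSQP in [17]. For $z$ near $\bar z$ with $r>0$, $\hat\mu$ near $\bar\mu$, and all $(\xi,\eta)$,

$$
\|(\xi,\eta)\|=O\big(\|\hat H\xi+G^\top\eta\|+\|G\xi/r-\eta\|\big). \tag{29}
$$

If this fails, there are $z^j\to\bar z$, $\hat\mu^j\to\bar\mu$ and unit vectors $(\xi^j,\eta^j)\to(\xi,\eta)$ for which both norms on the right tend to zero. The limit solves (4), so $\xi=0$ and $g'(\bar x)^\top\eta=0$. Since $\|x^j-\bar x\|\le\beta r(z^j)$,

$$
\|\eta\|^2=\lim_j\frac{\langle\eta,g'(x^j)\xi^j\rangle}{r(z^j)}=\lim_j\frac{\langle\eta,(g'(x^j)-g'(\bar x))\xi^j\rangle}{r(z^j)}=0.
$$

This contradicts $\|(\xi,\eta)\|=1$. Thus (29) holds, and the system (28) is nonsingular.

Now let $\|(\hat x,\hat\mu)-z\|=O(r)$, and let $(y,\nu)$ solve (28). For $\xi=y-\bar x$ and $\eta=\nu-\mu$, we have

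$$
\hat H\xi+G^\top\eta=\hat H(x-\bar x)-\frac{\partial L}{\partial x}(x,\mu)=O(r),\qquad G\xi-r\eta=G(\hat x-\bar x)-g(\hat x)=O(r^2).
$$

By (29) and (5), $\|(y,\nu)-z\|=O(r)$. Then (16), (21) and (28) give

$$
\frac{\partial L}{\partial x}(y,\nu)=O(r\omega(r)),\qquad g(y)=r(\nu-\mu)+O(r\|y-\hat x\|)=O(r^2). \tag{30}
$$

Hence $r(y,\nu)=O(r\omega(r))$, and $\|y-\bar x\|=O(r\omega(r))$ by (5).

These conclusions hold for the first system. They show that $y^1-x=O(r)$ and $g(y^1)/r=O(r)$, so they hold for the second system too. By (30),

$$
\|\mu^+-\nu^2\|=O(\|y^2-y^1\|)=O(r\omega(r)).
$$

This proves both estimates of the theorem. The remaining assertions follow from (8), Theorem 1 and (5). □

## 4 Concluding remarks

Near a noncritical multiplier, the augmented Lagrangian method with the classical multiplier update converges superlinearly at the cost of one strongly convex QP per iteration, provided the penalty parameter is chosen suitably. With Lipschitz second derivatives and a warm start, the same cost gives R-quadratic convergence. At isolated stationary points, noncriticality is also necessary for (9) with a vanishing penalty parameter. Inexactness is essential for these results, since in Example 1 the subproblems have no local stationary points.

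The analysis is local and concerns stationarity. Noncriticality does not imply that $\bar x$ is a minimizer, and we do not claim that the step decreases $\bar L$. We have also not determined the cost of achieving (9) when (6) holds but the active set varies along a continuum of stationary points.
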